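# DETERMINISTIC AND RANDOM LIMITS OF FEASIBLE DIRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasible direction (Frank–Wolfe) methods are studied for a non-convex objective and a convex feasible domain. The question is whether their paths have a deterministic limit as the step-size tends to zero. The answer is shown to depend on the geometry of the domain. On every polytope, for a generic $C^3$ objective, the limiting differential inclusion has exactly one solution from almost every initial point. The classical method and a truncated two time-scale method with martingale noise then have the same limit. The opposite happens when the feasible direction jumps across a curved hypersurface, as it does for a truncated cone or the operator norm ball. For an open set of $C^4$ objectives and initial points, the solution is then not unique. On this set, arbitrarily weak non-degenerate noise in the feasible direction sends the iterates into each of two separate basins, with probabilities that do not vanish with the step-size.

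**Keywords:** Non-convex optimization, Frank–Wolfe method, stochastic approximation, differential inclusions, genericity.

## 1. INTRODUCTION

Recursive optimization algorithms are usually analyzed by comparing them with a deterministic trajectory. For smooth mean fields, the ODE method identifies this trajectory (see (Kushner and Yin, 1997)). However, the mean field of a feasible direction method is typically discontinuous. The theory of differential inclusions allows discontinuities (Benaïm *et al.*, 2005). However, it places the iterates near a *set* of trajectories, whose members may lead to different local minima. Tadić *et al.* (2005) proposed a two time-scale feasible direction method for non-convex objectives and noisy convex constraints. They announced that it follows the classical Frank–Wolfe recursion, and deferred the proof. Behind a statement of this kind lies a basic question: does the initial point determine the limiting trajectory?

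Answers are known in special cases. Continuous-time Frank–Wolfe methods for convex objectives have been studied mainly for their rates (Jaćimović and Geary, 1999), (Chen *et al.*, 2021). Alcalde *et al.* (2025) prove well-posedness of a related particle system for particular initial configurations. The closest result is due to Swenson *et al.* (2018): in almost every potential game, best-response dynamics have a unique solution from almost every initial point. This is the case of a multilinear objective on a product of simplices. However, such an objective has no curvature along the edges of the domain. For a general objective, open sets of trajectories collapse onto the discontinuity surfaces in finite time, and these surfaces can later become repelling.

In this paper, the question is answered for general smooth objectives on two classes of domains. For linear constraints, in any dimension, uniqueness is generic (Theorem 1). The proof shows that the objective stays strictly convex along the optimal face, except at countably many instants, and that the continuation at these instants is forced. If the discontinuity surface is curved, uniqueness fails on an open set of problems, and noise in the feasible direction makes the limit random (Theorem 2). The mechanism is the two-fold singularity of piecewise smooth dynamics (Filippov, 1988), (Teixeira, 1990). Its non-determinism and its randomization by noise are described in (Colombo and Jeffrey, 2011), (Simpson and Jeffrey, 2016). Here, the singularity is shown to occur robustly in feasible direction methods, and the randomization is proved for the discrete algorithm.

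## 2. CONSTRAINED OPTIMIZATION PROBLEM

Let $g_1,\dots,g_q:R^p\to R$ be convex. The problem is
$$\text{Minimize } f(x)\ \text{ over }\ K=\{x: g_1(x)\le0,\dots,g_q(x)\le 0\},\tag{1}$$
where $K$ is compact with non-empty interior and $f$ may be non-convex. The *optimal face* at $x$ is
$$F(x)=\arg\min_{y\in K}\langle\nabla f(x),y\rangle,\tag{2}$$
and the *feasible direction flow* is
$$\dot x(t)=y(t)-x(t),\qquad y(t)\in F(x(t))\ \text{ for a.e. } t.\tag{3}$$

The following standard facts are used (Aubin and Cellina, 1984, Chapters 1, 2). Absolutely continuous solutions of (3) exist from every $x_0\in K$ and extend to $[0,\infty)$. They stay in $K$, and $f$ does not increase along them. The relation $y(t)\in F(x(t))$ a.e. is preserved when $x(\cdot)$ converges uniformly, $y(\cdot)$ converges weakly and $f$ converges in $C^1$. The last fact is called the *closure property*.

Throughout, $C^k$ is the Banach space of functions on $R^p$ with bounded continuous derivatives up to order $k$. The set $\mathrm{Sgn}\,S$ is $\{S/|S|\}$ for $S\neq0$ and $[-1,1]$ for $S=0$. The letter $C$ also denotes constants, which may change from line to line.

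## 3. FEASIBLE DIRECTION ALGORITHMS

### 3.1 Exact Observations

The classical algorithm with step-size $\alpha\in(0,1)$ is
$$\bar X_{n+1}=\bar X_n+\alpha(y_n-\bar X_n),\qquad y_n\in F(\bar X_n).\tag{4}$$

### 3.2 Noisy Observations

Let $G=[g_1\cdots g_q]^T$, let $B\supset K$ be a closed ball, and let $\Lambda=[0,\rho]^q$. With Euclidean projections $\Pi_B,\Pi_\Lambda$ added to keep the iterates bounded, the algorithm of Tadić *et al.* (2005) reads
$$X_{n+1}=X_n+\alpha(Y_n-X_n),\tag{5}$$
$$Y_{n+1}=\Pi_B\big(Y_n-\beta(\nabla f(X_n)+\nabla G(Y_n)\lambda_n+U_n)\big),\tag{6}$$
$$\lambda_{n+1}=\Pi_\Lambda\big(\lambda_n+\beta(G(Y_n)+W_n)\big).\tag{7}$$
Here $Y_0\in B$, $\lambda_0\in\Lambda$, and $U_n,W_n$ are the observation errors.

The purpose of (6), (7) is to estimate a point of $F(X_n)$. If this is done with no lag and no bias, the result is the *ideal algorithm*
$$X_{n+1}=X_n+\alpha(y_n+\zeta_n-X_n),\qquad y_n\in F(X_n).\tag{8}$$

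All algorithms start at $x_0\in K$. The choice of $y_n$ may depend on the past in any measurable way. Iterates are interpolated by $X(t)=X_{\lfloor t/\alpha\rfloor}$.

## 4. ASYMPTOTIC RESULTS

The algorithms are analyzed under the following assumptions.

**A1.** $(U_n,W_n)$ are martingale differences whose conditional second moments are bounded uniformly in $n,\alpha,\beta$.

**A2.** The $g_i$ are continuously differentiable and are all negative at some point. Moreover, $\rho>\rho_0$, where $\rho_0$ bounds the entries of the Lagrange multipliers of (2) for $x\in B$.

**A3.** The $\zeta_n$ are identically distributed and independent of the past. They have zero mean and non-singular covariance, and $\|\zeta_n\|\le1$.

**Lemma 1.** Let $f\in C^1$ and $T<\infty$. The uniform distance on $[0,T]$ from the interpolated iterates to the set of solutions of (3) from $x_0$ tends to zero in probability in each of these cases:

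- for (4), as $\alpha\to0$;
- for (8) under A3, as $\alpha\to0$;
- for (5)–(7) under A1, A2, as $\beta\to0$ and $\alpha/\beta\to0$.

*Proof.* The first two cases follow from the Arzelà–Ascoli theorem, the closure property and Doob's inequality for $\alpha\sum\zeta_n$.

The third uses the averaging argument for saddle point recursions (see (Nedić and Ozdaglar, 2009)). Let $y\in K$, $\lambda\in\Lambda$. By convexity, $\langle\nabla G(Y_n)\lambda_n,Y_n-y\rangle\ge\langle\lambda_n,G(Y_n)\rangle$. Expand $\|Y_{n+1}-y\|^2+\|\lambda_{n+1}-\lambda\|^2$, use that projections are non-expansive, sum over $n$ and multiply by $\alpha/(2\beta)$. This gives
$$\int_{t_1}^{t_2}\big(\langle\nabla f(X),Y-y\rangle+\langle\lambda,G(Y)\rangle\big)\,dt\le\Delta$$
for all $t_1\le t_2\le T$ and all $y,\lambda$, where $E\Delta=O(\alpha/\beta+\beta+\sqrt\alpha)$.

Any sequence of paths with $\alpha,\Delta\to0$ has a subsequence along which $X\to x$ uniformly and $Y\to\bar y$ weakly. Then $\dot x=\bar y-x$. By weak lower semicontinuity, for a.e. $t$,
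$$\langle\nabla f(x),\bar y\rangle+\rho\sum_i\max\{g_i(\bar y),0\}\le\min_{y\in K}\langle\nabla f(x),y\rangle .$$
Duality gives the reverse inequality with $\rho_0$ in place of $\rho$. Hence $\bar y\in F(x)$. ∎

Two classes of domains are considered.

**B1.** $K$ is a polytope.

**B2.** Near some point $z_*$, the support function of $K$ has the form
$$\max_{y\in K}\langle z,y\rangle=s_0(z)+|s_1(z)|,$$
where $s_0,s_1$ are infinitely differentiable, $s_1(z_*)=0$ and $\nabla s_1(z_*)\ne0$. Moreover, $w^T\nabla^2s_1(z_*)w\neq0$ for some $w\perp\nabla s_1(z_*)$.

*Remark.* B2 says that the solution of (2) jumps across a curved hypersurface in the space of gradients. It holds for the truncated cone $\{(y_1^2+y_2^2)^{1/2}\le y_3,\ 1\le y_3\le3\}$, with $s_1=(z_1^2+z_2^2)^{1/2}+z_3$, $s_0=2s_1$ and $z_*=(1,0,-1)$.

It also holds for the operator norm ball of $d\times d$ matrices, $d\ge2$, a domain used in training neural networks (Pethick *et al.*, 2025). There, $z_*=\mathrm{diag}(1,\dots,1,0)$, $s_0$ is the sum of the $d-1$ largest singular values, and $s_1$ is the determinant divided by their product. For $w=e_1e_d^T+e_de_1^T$, one has $\det(z_*+tw)=-t^2$.

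The main results are the following two theorems.

**Theorem 1.** Let B1 hold.

(i) There is a random infinitely differentiable function $\Phi$, with a deterministic bound in each $C^k$, which has the following property. For all $f_0\in C^3$, $\eta>0$ and $x_0\in K$, the flow (3) with $f=f_0+\eta\Phi$ has w.p.1 exactly one solution from $x_0$.

(ii) Let $k\ge3$ and let $\nu$ be a probability measure on $K$. The objectives for which (3) has exactly one solution from $\nu$-almost every $x_0$ form a dense $G_\delta$ subset of $C^k$.

Lemma 1 gives the following consequence.

**Corollary.** Let A1, A2, B1 hold, and let $f,x_0$ have the uniqueness property of Theorem 1. Then the iterates of (4) and (5)–(7) satisfy
$$\lim_{\beta\to0,\ \alpha/\beta\to0}\mathcal P\Big(\sup_{n\le T/\alpha}\|X_n-\bar X_n\|\ge\delta\Big)=0\qquad\text{for all }\delta,T>0 .$$

**Theorem 2.** Let B2 hold. There are non-empty open sets $\mathcal U\subset C^4$ and $O\subset K$, and open sets $O_+,O_-$ with disjoint closures, such that the following holds for all $f\in\mathcal U$, $x_0\in O$ and $\sigma\in\{+,-\}$.

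(i) $O_\sigma$ contains a local minimizer of (1), and (3) has a solution from $x_0$ which lies in $O_\sigma$ for all $t\ge1$.

(ii) Under A3, there is $c>0$ such that the iterates of (8) satisfy, for every $T\ge1$,
$$\liminf_{\alpha\to0}\mathcal P\big(X(t)\in O_\sigma\text{ for all }t\in[1,T]\big)\ge c .$$

In particular, on these problems (8) follows no deterministic sequence, not even one that depends on $\alpha$.

*Remark.* Genericity of $f$ cannot be dropped from Theorem 1. Take $f=x_1^2(x_2-1/2)+2x_2$ on $[-1,1]\times[0,1]$. Every solution starting near $(0,0.9)$ reaches $x_1=0$ and stays there until $x_2=1/2$. After that, it can leave in either direction. Theorem 1 says that on a polytope all such examples are fragile. The examples of Theorem 2 survive every small perturbation of $f$.

*Remark.* The Corollary has the conclusion announced in (Tadić *et al.*, 2005, Theorem 1), without the condition $\beta^2/\alpha\to0$. It is proved here for generic problems with linear constraints, truncated iterates and martingale noise. Theorem 2(ii) concerns (8), and no claim is made about which solution (5)–(7) selects under B2. Some domains, such as circular cylinders, satisfy neither B1 nor B2.

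## 5. LINEAR CONSTRAINTS

In this section, Theorem 1 is proved. Let $f\in C^3$ and $H=\nabla^2f$. For a face $E$ of $K$, let $T_E$ be the linear space parallel to $\mathrm{aff}\,E$. Write $z\perp E$ for $z\perp T_E$. A matrix is called positive definite, or singular, *on $E$* if its quadratic form is so on $T_E$. On a vertex, every matrix is positive definite.

A small change of a linear function can only shrink its set of minimizers on a polytope. Hence, for $x'$ near $x$,
$$F(x')=\arg\min_{y\in F(x)}\langle\nabla f(x')-\nabla f(x),y\rangle\subset F(x).\tag{9}$$
Define
$$Q_x(y)=\tfrac12(y-x)^TH(x)(y-x),\qquad m(x)=\min_{y\in F(x)}Q_x(y).$$
By (9), $m$ is lower semicontinuous. A point $y\in F(x)$ is *stationary* if $\langle\nabla Q_x(y),y'-y\rangle\ge0$ for all $y'\in F(x)$.

Call $x$ *stable* if $H(x)$ is positive definite on $F(x)$. Call $x$ *regular* if there is exactly one stationary point $y^+(x)$ and $H(x)$ is positive definite on the face
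$$E^+(x)=\arg\min_{y\in F(x)}\langle\nabla Q_x(y^+(x)),y\rangle .$$
Stable points are regular. At a regular point, $y^+(x)$ is the only minimizer of $Q_x$ on $F(x)$, and it belongs to $E^+(x)$.

Along a solution of (3), the projection of $\nabla f(x(t))$ on $T_E$ vanishes on $\{t:F(x(t))=E\}$. Its derivative therefore vanishes a.e. on this set, which means $\nabla Q_{x(t)}(y(t))\perp E$. Consequently,
$$y(t)=y^+(x(t))\quad\text{for a.e. } t\text{ at which }x(t)\text{ is regular}.\tag{10}$$

### 5.1 Regular Points

The first lemma shows that one direction of negative curvature is harmless if the face is entered through a facet. A similar observation underlies inertia-controlling methods of quadratic programming (Gill *et al.*, 1991).

**Lemma 2.** Let $E$ be a facet of $F(x)$ on which $H(x)$ is positive definite. Suppose that $E=\arg\max_{y\in F(x)}\langle\nabla Q_x(y^-),y\rangle$ for some $y^-\in E$. Then $x$ is regular.

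*Proof.* Write $H=H(x)$. Choose $v\in T_{F(x)}$ that is $H$-orthogonal to $T_E$ and has $\langle\nabla Q_x(y^-),v\rangle=-1$. Put $\gamma=-v^THv$. If $\gamma<0$, then $x$ is stable, so let $\gamma\ge0$.

Points of $F(x)$ have the form $y=y^-+s+rv$ with $s\in T_E$, $r\ge0$, and
$$Q_x(y)=Q_x(y^-)+\tfrac12s^THs-r-\tfrac12\gamma r^2 .$$
Let $y$ be stationary. Comparison with $y^-$ gives $s^THs\le r(1+\gamma r)$.

Consider a non-zero $d=s'+r'v$ with $s'\in T_E$, $r'\ge0$ and $\langle\nabla Q_x(y),d\rangle\ge0$. We claim that $d^THd>0$. This is clear if $r'=0$. If $r'>0$, then $s^THs'\ge(1+\gamma r)r'>0$. Thus $r>0$, and the Cauchy–Schwarz inequality gives
$$s'^THs'\ge(1+\gamma r)r'^2/r>\gamma r'^2 ,$$
which proves the claim.

Suppose there were two stationary points. Order them so that their difference $d$ has $r'\ge0$. The claim gives $d^THd>0$, while the sum of the two stationarity inequalities gives $d^THd\le0$. So the stationary point is unique. Finally, the claim applies to $d$ or $-d$ for every non-zero $d\in T_{E^+(x)}$. ∎

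**Lemma 3.** Let $x_*\in K$ be regular. For some $\delta>0$, all solutions from $x_*$ coincide on $[0,\delta]$, and $x(t)$ is stable for $0<t\le\delta$. Moreover,
$$\liminf_{t\downarrow0}\frac{m(x(t))-m(x_*)}{t}\le C,\tag{11}$$
where $C$ depends only on $f$ and $K$.

*Proof.* Write $Q,y^+,E^+,F_*$ for the objects at $x_*$. For any solution, let
$$\omega(t)=1-e^{-t},\qquad \xi(t)=x_*+(x(t)-x_*)/\omega(t).$$
Then $\xi(t)$ is a weighted average of $y$ over $[0,t]$, so it lies in $F_*$ for small $t$. Also,
$$\dot\xi=(y-\xi)/\omega,\qquad \nabla f(x(t))-\nabla f(x_*)=\omega\,(\nabla Q(\xi)+O(t)).$$
By (9),
$$\frac{d}{dt}Q(\xi)\le-\frac{\Gamma(\xi)}{\omega}+C,\qquad\Gamma(\xi)=\max_{y'\in F_*}\langle\nabla Q(\xi),\xi-y'\rangle .$$
On $F_*$, the function $\Gamma$ is continuous, non-negative and zero only at $y^+$. Since $Q$ is bounded and $1/\omega$ is not integrable at zero, $\xi(t_k)\to y^+$ for some $t_k\downarrow0$. Integration from $t_k$ gives $Q(\xi(t))\le Q(y^+)+Ct$.

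Hence $\xi(t)\to y^+$ as $t\downarrow0$, uniformly over all solutions. By (9), there is a common $\delta$ with $F(x(t))\subset E^+$ for $0<t\le\delta$. Decrease $\delta$ so that $H(x(t))$ is uniformly positive definite on $E^+$. This proves stability.

Let $\tilde x$ be another solution and $d=x-\tilde x$. Since $\dot d+d=y-\tilde y\in T_{E^+}$, we have $d\in T_{E^+}$. By (2),
$$\langle\nabla f(x)-\nabla f(\tilde x),y-\tilde y\rangle\le0 .$$
As $\nabla f(x)-\nabla f(\tilde x)=H(x)d+O(\|d\|^2)$, it follows that $\frac{d}{dt}(d^TH(x)d)\le C\|d\|^2$. Gronwall's inequality gives $d=0$.

For (11), put $Z(t)=\max_{y'\in K}\langle\nabla f(x(t)),y^+-y'\rangle$. This function is Lipschitz and non-negative, and $Z(0)=0$. The maximum is attained at $y(t)$. Using convexity of $Q$ on $E^+$ and (10), we get for a.e. $t\le\delta$
$$\dot Z=\langle\nabla Q(y(t)),y^+-y(t)\rangle+O(t)\le m(x_*)-m(x(t))+Ct .$$
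The right side is therefore non-negative for some arbitrarily small $t>0$. ∎

### 5.2 Generic Objectives

While $y(t)$ stays in a face $A$, the solution stays in an affine space of dimension at most $\dim A+1$. This space is fixed by the past of the solution. Optimality of $A$ imposes $\dim A$ equations, which leaves room for only one further coincidence. The situation resembles that of one-parameter optimization problems (Jongen *et al.*, 1986).

Call $x$ *$\ell$-generic* if the following holds for $F=F(x)$ and all faces $E\subset E'\subset F$.

- (G1) $\dim F\le\ell$, and the inequality is strict if $H(x)$ is singular on $F$.
- (G2) If $\nabla Q_x(y)\perp E'$ for some $y\in\mathrm{aff}\,E$, $y\neq x$, then $\dim F+\dim E'-\dim E\le\ell$.
- (G3) If $x\notin\mathrm{aff}\,E$, $H(x)$ is singular on $E$, and $\nabla Q_x(y)\perp E$ for some $y\in\mathrm{aff}\,E$, then $\dim F+2\le\ell$.

Let $B_1,B_2,\dots$ be the open balls with rational centers and radii. Let $\chi_j$ be smooth, equal to one on $B_j$ and supported in the concentric ball of twice the radius. Let $P_j$ be quadratic polynomials whose coefficients are all independent and uniform on $[-1,1]$. Define
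$$\Phi=\sum_j\epsilon_j\chi_jP_j ,$$
where $\epsilon_j>0$ is so small that the $j$-th term always has $C^j$ norm at most $2^{-j}$.

**Lemma 4.** Fix $f_0,\eta,x_0$. W.p.1, $f=f_0+\eta\Phi$ has the following properties.

(a) $x_0$ is $0$-generic. For each face $E$, every point of $\mathrm{aff}\,E$ is $(\dim E)$-generic.

(b) Let $r>0$ be rational, let all solutions from $x_0$ coincide with $x(\cdot)$ on $[0,r]$, and let $A$ be a face. Then every point of $\mathrm{aff}(A\cup\{x(r)\})$ outside $x([0,r])$ is $(\dim A+1)$-generic.

*Proof.* Fix $j$, all polynomials other than $P_j$, and an affine space $L$ with $\dim L\le\ell$. We show that for almost every $P_j$, all points of $L\cap B_j$ are $\ell$-generic.

For fixed $x$ and fixed faces, the condition $\nabla f(x)\perp F$ has codimension $\dim F$. The conditions on $H$ have the following codimensions.

- Singularity on $F$ has codimension at least one.
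- In (G2), each $y\ne x$ imposes $\dim E'$ independent linear equations on $H$, and $y$ has $\dim E$ parameters. The codimension is at least $\dim E'-\dim E$.
- In (G3), let $k=\dim E$. A unit null vector $e\in T_E$ has $k-1$ parameters, and so does $y$ modulo $e$. The relations $He\perp E$ and $H(y-x)\perp E$ are $2k$ independent equations, because $y-x\notin T_E$. The codimension is at least two.

Thus the triples $(x,\nabla f(x),H(x))$ with $x\in L$ which violate (G1)–(G3) lie in a fixed semialgebraic set of dimension less than $p+p(p+1)/2$. For $x\in B_j$, such a triple determines the $p+p(p+1)/2$ non-constant coefficients of $P_j$ through a $C^1$ map. The image of the set under this map is Lebesgue null, as required.

Taking $L=\{x_0\}$ and $L=\mathrm{aff}\,E$ gives (a).

For (b), let $f^j$ be $f$ without its $j$-th term. Whenever the flow of $f^j$ has a unique solution $x^j$ on $[0,r]$, take $L=\mathrm{aff}(A\cup\{x^j(r)\})$. This space does not depend on $P_j$. By Fubini's theorem, w.p.1 all points of $L\cap B_j$ are $(\dim A+1)$-generic, for all $j,r,A$. (The exceptional events are projections of Borel sets, hence measurable for the completed law.)

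A point outside $x([0,r])$ belongs to some $B_j$ for which the support of $\chi_j$ misses $x([0,r])$. Any solution for $f^j$ is a solution for $f$ until it reaches this support. It therefore equals $x$ on $[0,r]$. So $x^j(r)=x(r)$, and (b) follows. ∎

### 5.3 Propagation of Regularity

**Lemma 5.** Let $f$ have the properties in Lemma 4, and let $t_*>0$. Suppose that the solution from $x_0$ is unique on $[0,t_*]$ and that $x(t)$ is regular for all $t<t_*$. Then $x_*=x(t_*)$ is regular.

*Proof.* We may assume that $x_*$ is not visited before $t_*$. Write $Q=Q_{x_*}$ and $F_*=F(x_*)$.

The smallest face containing $y(t)$ for a.e. $t\in[r,t_*]$ decreases with $r$. For $r$ near $t_*$, it is a fixed face $A\subset F_*$. By (3), $x_*\in\mathrm{aff}(A\cup\{x(r)\})$. So $x_*$ is $(\dim A+1)$-generic.

*Step 1: critical points are non-degenerate.* Let $E\subset F_*$ be a face, and suppose that $\nabla Q(y)\perp E$ for some $y\in\mathrm{aff}\,E$. Then $H(x_*)$ is non-singular on $E$. If $x_*\notin\mathrm{aff}\,E$, this follows from (G3), since $\dim F_*\ge\dim A$. If $x_*\in\mathrm{aff}\,E$, then Lemma 4(a) and (G1) give both $E=F_*$ and non-singularity.

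In particular, the following set is finite:
$$\mathcal C=\{y:\ y\in E\text{ and }\nabla Q(y)\perp E\text{ for some face }E\subset F_*\}.$$

*Step 2: $m(x(t))$ converges as $t\uparrow t_*$.* Let $C'$ exceed the constant in (11), and let $t_1<t_2<t_*$. By lower semicontinuity, there is a largest $t\in[t_1,t_2]$ with
$$m(x(t))-C't\le m(x(t_1))-C't_1 .$$
By (11), it equals $t_2$. So $m(x(t))-C't$ is non-increasing and bounded, and $m(x(t))$ has a limit $m^-$.

*Step 3: $y^+(x(t))$ converges as $t\uparrow t_*$.* All its limit points lie in $\mathcal C$. Label each $t$ near $t_*$ by the point of $\mathcal C$ nearest to $y^+(x(t))$. If there is no limit, the label fails to be locally constant at some times $t_k\uparrow t_*$.

Choose $t_k'$ with a different label, so close to $t_k$ that $t_k'\to t_*$ and $F(x(t_k'))\subset F(x(t_k))$. Along a subsequence, $F(x(t_k))$ is a fixed face $D$, and
$$y^+(x(t_k))\to y',\qquad y^+(x(t'_k))\to y''\neq y' .$$
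By Step 2, $Q(y')=Q(y'')=m^-=\min_DQ$.

Every sublevel set of $Q_{x(t_k)}$ on $D$ is connected, since otherwise there would be two stationary points. Hence, for each $\epsilon>0$, the points $y',y''$ lie in one component of $\{y\in D:Q(y)\le m^-+\epsilon\}$. This is impossible for small $\epsilon$, because the minimizers of $Q$ on $D$ belong to the finite set $\mathcal C$. So the limit exists. Denote it by $y^-$.

*Step 4: counting dimensions.* Let $E$ be the smallest face containing $y^-$, and let
$$E'=\arg\max_{y\in F_*}\langle\nabla Q(y^-),y\rangle .$$
By (10) and Step 3,
$$\nabla f(x(t))-\nabla f(x_*)=-(t_*-t)\big(\nabla Q(y^-)+o(1)\big).$$
Together with (9), this shows that $F(x(t))\subset E'$ for $t$ near $t_*$. Every face that comes close enough to $y^-$ contains $E$. Therefore,
$$E\subset F(x(t))\subset E',\qquad E\subset A\subset E'\subset F_* .$$
We have
$$(\dim F_*-\dim A)+(\dim E'-\dim E)\le1.\tag{12}$$
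Indeed, this is (G2) if $y^-\ne x_*$. If $y^-=x_*$, then $E=F_*$ by Step 1.

By (12), each of $F(x(t))$ and $A$ equals $E$ or $E'$. The definition of $A$ then shows that $F(x(t))\supset A$ on a set of positive measure in every interval $(r,t_*)$. By Lemma 3, the times before $t_*$ at which $x(t)$ is not stable are isolated from the right, so they are countable. Hence $H(x_*)$ is positive semidefinite on $A$. Since $y^-\in A$ and $\nabla Q(y^-)\perp A$, Step 1 shows that it is positive definite on $A$.

If $A=F_*$, then $x_*$ is stable. Otherwise, (12) shows that $E=A=E'$ is a facet of $F_*$, and Lemma 2 applies. ∎

*Proof of Theorem 1.* Let $f$ be as in Lemma 4. By (G1), $F(x_0)$ is a vertex, so $x_0$ is regular. Let $t_*$ be the supremum of the times up to which the solution is unique and consists of regular points. Lemma 3 gives $t_*>0$. If $t_*$ were finite, Lemmas 5 and 3 would extend both properties beyond $t_*$. This proves (i).

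Let $\Delta(f,x_0)$ be the diameter of the solution set in the metric $\sup_te^{-t}\|x(t)-\tilde x(t)\|$. It is bounded, and it is upper semicontinuous by the closure property. By Fatou's lemma, the sets $\{f:\int\Delta(f,\cdot)\,d\nu<1/n\}$ are open in $C^k$. By (i) and Fubini's theorem, their intersection is dense. This proves (ii). ∎

## 6. CURVED CONSTRAINTS

In this section, Theorem 2 is proved. Where $-\nabla f(x)$ is near $z_*$, define
$$S=s_1(-\nabla f),\qquad U=\nabla s_1(-\nabla f),\qquad V=\nabla s_0(-\nabla f)-x .$$
Since $F(x)$ is the subdifferential of the support function at $-\nabla f(x)$, the flow (3) becomes
$$\dot x=V+\theta U,\qquad \theta\in\mathrm{Sgn}\,S .$$
Let vector fields act on functions by differentiation, and put $a=VS$, $b=US$. Then $\dot S=a+\theta b$.

### 6.1 Construction of the Objective

**Lemma 6.** Let $x_*$ be an interior point of $K$. There is a smooth compactly supported objective $\varphi$ with $-\nabla\varphi(x_*)=z_*$ such that, at $x_*$,
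$$S=a=b=0,\qquad \nabla S\ne0,\qquad U\varphi=0,\qquad V\varphi<0,$$
$$Va=0,\qquad Ua=-1,\qquad Vb=\tfrac14,\qquad Ub=0 .$$

*Proof.* Let $e=\nabla s_1(z_*)$, $d=\nabla s_0(z_*)-x_*$ and $A_i=\nabla^2s_i(z_*)$. The face exposed by $tz_*$ is the same segment for all $t$ near one. Hence $s_1(tz_*)=0$ and $\nabla s_1(tz_*)=e$, which gives $\langle z_*,e\rangle=0$ and $A_1z_*=0$.

Since $x_*$ is interior, $\langle z_*,d\rangle>0$. Thus $e,d$ are independent, and the assertions about $U\varphi$ and $V\varphi$ hold. After adding a multiple of $z_*$ to the vector $w$ in B2, we may assume that $w\perp e,d$ and $w^TA_1w\ne0$.

Choose $l$ with
$$\langle l,e\rangle=1,\qquad\langle l,d\rangle=(5/4+w^TA_0w)/(w^TA_1w).$$
Set $-\nabla^2\varphi(x_*)=J=wl^T+lw^T$. Then $\nabla S(x_*)=Je=w$, so $a=b=0$ at $x_*$. At the same point,
$$Vb-Ua=\langle w,\ A_1Jd-(A_0J-I)e\rangle=5/4 .$$

The Hessian of $S$ at $x_*$ is $JA_1J-\nabla^3\varphi(x_*)[e,\cdot,\cdot]$. It can be made any symmetric matrix by the choice of the third derivative, and this choice does not affect the first derivatives of $U,V$ at $x_*$. Choose its values on $(d,d)$, $(e,e)$, $(d,e)$ so that $Va=0$, $Ub=0$, $Vb=1/4$. Then $Ua=-1$. ∎

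Near $x_*$, the flow is therefore close to the two-fold model
$$\dot S=a+\theta b,\qquad\dot a=-\theta,\qquad\dot b=\tfrac14,\qquad\theta\in\mathrm{Sgn}\,S.\tag{13}$$
For $b<0$, solutions slide along $S=0$ into the origin. For $b>0$, they can spiral away from it, growing by a factor of three in each half-turn. The noise will select the phase of the spiral at the scale
$$\varepsilon=\alpha^{1/3}.$$

### 6.2 Local Estimates

Let $f$ be close to $\varphi$ in $C^4$, and consider (8) in a small neighborhood of $x_*$. The vector
$$\mu_\theta(x)=\big((V+\theta U)a,\ (V+\theta U)b\big)(x)$$
is Lipschitz in $x$ and close to $(-\theta,1/4)$. Let $r_0$ be small and $R$ large. The constants $C$ below do not depend on $r_0,R,\alpha,f$.

Consider a stopping time, relabeled $t=0$, at which $|a|,|b|\le r$, where $\varepsilon\le r\le2r_0$. Suppose that $X$ is then within $Cr$ of a point $X^\circ$, and that $r,X^\circ$ are known at this time. For $t\le4r$, Taylor's formula gives
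$$S(t)=S(0)+\int_0^t(a+\theta b)\,dt'+e_0(t),$$
$$(a,b)(t)=(a,b)(0)+\int_0^t\mu_\theta(X^\circ)\,dt'+e_1(t),\tag{14}$$
with $\theta(t)\in\mathrm{Sgn}\,S(t)$. Each error is a martingale of variance $O(\alpha r)$ plus a remainder. The remainder is $O(\alpha r)$ for $e_0$ and $O(r^2)$ for $e_1$.

By Doob's inequality, the martingales stay below $\varepsilon r$ with conditional probability at least $1-C\varepsilon/r$. Call the time window *good* in this case. After dividing $t,a,b$ by $r$ and $S$ by $r^2$, the errors in a good window are at most
$$\delta(r)=C(r+\varepsilon/r).$$
In the next two lemmas, $\delta(r)$ and $\mu_\theta(X^\circ)-(-\theta,1/4)$ are assumed sufficiently small. Define the funnel
$$\mathcal F=\{b<0,\ |a|\le|b|/2,\ |S|\le b^2/10\}.$$

**Lemma 7.** If a good window starts in $\mathcal F$ with $b=-r$, then at time $2r$ the iterate is in $\mathcal F$, with $0.4r\le|b|\le0.6r$.

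*Proof.* Rescale to $r=1$ and first take an exact solution of (13). Until $S$ vanishes, $|S|$ decreases at rate at least $1/2$. So $S$ vanishes by time $0.2$, with $|a|\le0.7$ and $|b|\ge0.95$.

It remains zero while $|a|<-b$. During this time, $\theta=-a/b$, so $|a|$ is proportional to $|b|^4$ and the inequality persists. At time $2$, we have $S=0$, $b=-1/2$ and $|a|\le0.06$. All the required inequalities are thus strict.

If the lemma failed for arbitrarily small errors, a subsequence of the rescaled paths would converge uniformly, with $\theta$ converging weakly. The limit would be a solution of (13) contradicting the above. ∎

For a sign $\sigma$, put $u=\sigma a+b$ and $v=\sigma a-b$. These are the rates of $\sigma S$ for $\theta=\sigma$ and $\theta=-\sigma$. A *$\sigma$-crossing* of *size* $u$ and *ratio* $\varrho=u/v$ is a state with
$$u>0,\qquad\varrho\in[2,4],\qquad0\le\sigma S\le C\alpha .$$
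For $\theta=\sigma$, denote the rates of $u,v$ in (14) by $-\gamma_\sigma,-\gamma'_\sigma$. Then $\gamma_\sigma\approx3/4$ and $\gamma_\sigma'\approx5/4$. Put $k_\sigma=2\gamma_\sigma'/\gamma_\sigma\approx10/3$.

**Lemma 8.** Let a good window with $r=u$ start at a $\sigma$-crossing. The first step after time $u/10$ with $\sigma S\le0$ occurs before time $3u$. It is a $(-\sigma)$-crossing, whose ratio and size satisfy
$$\varrho'=k_\sigma-1/\varrho+O(\delta(u)),\qquad u'/u=\varrho'+O(\delta(u)).\tag{15}$$

*Proof.* Rescale so that $u(0)=1$ and $v(0)=1/\varrho\in[1/4,1/2]$. On $[0,1/10]$, both $u$ and $v$ exceed $1/10$, whatever $\theta$ is. The drift of $\sigma S$ is a convex combination of them. Hence $\sigma S>0$ on $(10\delta,1/10]$.

From then on, as long as $\sigma S>0$,
$$u(t)=1-\gamma_\sigma t+O(\delta),\qquad v(t)=1/\varrho-\gamma'_\sigma t+O(\delta),$$
$$\sigma S(t)=t-\gamma_\sigma t^2/2+O(\delta).$$
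So the return occurs at $t=2/\gamma_\sigma+O(\delta)$, with an overshoot of at most one step. For the sign $-\sigma$, the two rates are then
$$u'=-v(t)=k_\sigma-1/\varrho+O(\delta),\qquad v'=-u(t)=1+O(\delta).$$
This gives (15), and $\varrho'\in[2,4]$. ∎

The maps $\varrho\mapsto k_\sigma-1/\varrho$ are contractions of $[2,4]$ with constant $1/4$. So there are unique $\varrho_+,\varrho_-\in[2,4]$ with $\varrho_{-\sigma}=k_\sigma-1/\varrho_\sigma$. They depend on $X^\circ$ and are close to $3$.

### 6.3 Proof of Theorem 2

By Lemma 6, the gradients of $S,a,b$ are independent at $x_*$. Hence, for the objective $\varphi$, there is a point $x_*-4r_0V(x_*)+O(r_0^2)$ at which $(S,a,b)=(0,0,-r_0)$. Let $O$ be a small ball around it. If $f$ is close enough to $\varphi$, then $O\subset\mathcal F$. Fix $x_0\in O$ and a sign $\sigma$.

The stages below last $O(r_0)$ in total. The iterates therefore stay within $O(r_0)$ of $x_*$, where the local estimates apply.

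*Step 1: approach.* Apply Lemma 7 repeatedly, with $X^\circ$ the first point of each window, until $|b|\le R\varepsilon$. The scales decrease geometrically, so the probability that some window is not good is at most $C/R\le1/2$.

Condition on success. Relabel the final time as $t=0$, and let $X^\circ$ from now on be the iterate at that time.

*Step 2: selection by the noise.* Since $4\le\varrho_+\varrho_-\le16$, there is an integer $j$ with
$$\bar u=r_0(\varrho_+\varrho_-)^{-j}\in[R\varepsilon,16R\varepsilon].$$
Take as target the value of $(a,b)$ at a $\sigma$-crossing of size $\bar u$ and ratio $\varrho_\sigma$. The target minus the current value lies in the cone $\{|a|\le3b\}$. It can therefore be written as
$$t_1\mu_\sigma(X^\circ)+t_2\mu_{-\sigma}(X^\circ),\qquad t_1,t_2\in[R\varepsilon/C,\ CR\varepsilon].$$

On $[0,t_1+t_2]$, the quantities $|a|,|b|,\|X-X^\circ\|$ are $O(R\varepsilon)$ on every path. Hence, for a constant $D$ depending on $R$,
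$$|S(t)-M(t)|\le D\varepsilon^2,\qquad M(t)=\alpha\sum_{n<\lfloor t/\alpha\rfloor}\langle\nabla S(X^\circ),\zeta_n\rangle .$$
Since $\alpha=\varepsilon^3$, Donsker's theorem approximates $\varepsilon^{-2}M(\varepsilon\,\cdot)$ in law by a non-degenerate Brownian motion. Wiener measure has full support. So, for any fixed small $\kappa>0$, the event
$$\sigma M>D\varepsilon^2\ \text{ on }[\kappa\varepsilon,t_1]\text{ and at }t_1+t_2,$$
$$\sigma M<-D\varepsilon^2\ \text{ on }[t_1+\kappa\varepsilon,\ t_1+t_2-\kappa\varepsilon]$$
has probability at least some $c_1>0$ for all small $\alpha$. The bound is uniform, because $(t_1/\varepsilon,t_2/\varepsilon,\nabla S(X^\circ))$ ranges over a compact set on which the last component is non-zero.

On this event, $\theta=\sigma$ on the first interval and $\theta=-\sigma$ on the second. Stop at the first step after $t_1+t_2-\kappa\varepsilon$ at which $\sigma S\ge0$. Over this period, $e_1$ is $o(\varepsilon)$ in probability. So, with probability at least $c_1/2$, the stopped state is a $\sigma$-crossing of size $\bar u(1+O(\kappa))$ and ratio $\varrho_\sigma+O(\kappa)$.

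*Step 3: the phase is remembered.* Apply Lemma 8 $2j$ times, keeping $X^\circ$ fixed. This is allowed because the time elapsed since Step 1 is at most $C$ times the current size.

Let $u_i,\varrho^{(i)},\sigma_i$ be the successive sizes, ratios and signs. The sizes at least double in each half-turn. As long as they are below $2r_0$,
$$\sum_i\delta(u_i)\le C(r_0+1/R),$$
and the total probability of a window that is not good is at most $C/R\le1/2$. By (15),
$$|\varrho^{(i+1)}-\varrho_{\sigma_{i+1}}|\le\tfrac14|\varrho^{(i)}-\varrho_{\sigma_i}|+C\delta(u_i).$$
Summing this inequality and using (15) again gives
$$\Big|\log u_i-\log\big(\bar u\,\varrho_{\sigma_1}\cdots\varrho_{\sigma_i}\big)\Big|\le C(\kappa+r_0+1/R).$$
By induction, the sizes do stay below $2r_0$. The last crossing has sign $\sigma$, size $r_0(1+o(1))$ and ratio $3+o(1)$. Here and below, $o(1)$ is a quantity that can be made arbitrarily small, uniformly in small $\alpha$, by taking $\kappa$, $r_0$, $1/R$ and $\|f-\varphi\|_{C^4}$ small.

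Steps 1–3 all succeed with probability at least $c_1/8$. Before the last half-turn, $b\le r_0(1/9+o(1))$. During it, the formulas in the proof of Lemma 8 give
$$\sigma a=4b-r_0(2/3+o(1)),\tag{16}$$
and it ends with $b=r_0(1/3+o(1))$.

*Step 4: separation of the basins.* Let
$$\psi=(\varphi(x_*)-\varphi)/(4|V\varphi(x_*)|).$$
Both $\psi$ and $b$ start at $-r_0(1+o(1))$ and have drift $1/4+o(1)$. So $\psi-b=o(1)r_0$ along the path, outside an event whose probability vanishes with $\alpha$.

With $a$ computed for $\varphi$, and $C_1$ a large constant, define the compact set
$$N=\{\|x-x_*\|\le C_1r_0\}\setminus\{\psi>r_0/4,\ |a|<r_0/4\}.$$
Fix $\kappa,r_0,R$, and then take $f$ sufficiently close to $\varphi$. By (16), a successful path stays in the interior of $N$. It ends before time one, at a point with $\psi>0.32r_0$ and $\sigma a>r_0/2$.

Let $h$ be the level for which $\{\varphi\le h\}=\{\psi\ge0.3r_0\}$. The set $N\cap\{\varphi\le h\}$ consists of two disjoint compact parts, on which $a\ge r_0/4$ and $a\le-r_0/4$. Let $O_+,O_-$ be neighborhoods of these parts with disjoint closures.

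Choose a non-negative $\chi\in C^4$ whose zero set is $N$. By compactness, for a large constant $L$,
$$\varphi+L\chi>h\quad\text{on }K\setminus(O_+\cup O_-).$$
Let $\mathcal U$ be a small $C^4$ neighborhood of $\varphi+L\chi$ on which this inequality persists.

For $f\in\mathcal U$, the preceding argument applies to $f-L\chi$. The algorithms for $f$ and $f-L\chi$ agree in the interior of $N$. So, with probability at least $c_1/9$ for small $\alpha$, the algorithm for $f$ reaches before time one a fixed compact subset of $O_\sigma\cap\{f<h\}$.

By Lemma 1, with probability tending to one, the path is uniformly close on $[0,T]$ to a solution of (3) from $x_0$. On the successful event, this solution enters the compact set $K\cap O_\sigma\cap\{f\le h\}$ before time one. It never leaves this set, since $f$ does not increase along it. This proves (ii) and gives the solution required in (i). Finally, a minimizer of $f$ on this compact set is a local minimizer of (1). ∎

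## REFERENCES

Alcalde, A., B. Geshkovski and D. Ruiz-Balet (2025). Attention's forward pass and Frank-Wolfe. arXiv:2508.09628.

Aubin, J.-P. and A. Cellina (1984). *Differential Inclusions*. Springer.

Benaïm, M., J. Hofbauer and S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* **44**, 328–348.

Chen, Z., M. Lee and Y. Sun (2021). Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate. arXiv:2106.05753.

Colombo, A. and M. R. Jeffrey (2011). Nondeterministic chaos, and the two-fold singularity in piecewise smooth flows. *SIAM Journal on Applied Dynamical Systems* **10**, 423–451.

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Gill, P. E., W. Murray, M. A. Saunders and M. H. Wright (1991). Inertia-controlling methods for general quadratic programming. *SIAM Review* **33**, 1–36.

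Jaćimović, M. and A. Geary (1999). A continuous conditional gradient method. *Yugoslav Journal of Operations Research* **9**, 169–182.

Jongen, H. Th., P. Jonker and F. Twilt (1986). Critical sets in parametric optimization. *Mathematical Programming* **34**, 333–353.

Kushner, H. J. and G. G. Yin (1997). *Stochastic Approximation Algorithms and Applications*. Springer.

Nedić, A. and A. Ozdaglar (2009). Subgradient methods for saddle-point problems. *Journal of Optimization Theory and Applications* **142**, 205–228.

Pethick, T., W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls and V. Cevher (2025). Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.

Simpson, D. J. W. and M. R. Jeffrey (2016). Fast phase randomization via two-folds. *Proceedings of the Royal Society A* **472**, 20150782.

Swenson, B., R. Murray and S. Kar (2018). On best-response dynamics in potential games. *SIAM Journal on Control and Optimization* **56**, 2734–2767.

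Tadić, V. B., N. Vlajković and E. C. Kyriakopoulos (2005). Two time-scale feasible direction method. In: *Proceedings of the 16th IFAC World Congress*.

Teixeira, M. A. (1990). Stability conditions for discontinuous vector fields. *Journal of Differential Equations* **88**, 15–29.
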